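# A short proof of the functional central limit theorem for the extremal integrated periodogram of a heavy-tailed random field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu, Chen, Wang and Zhao (2025) base their goodness-of-fit tests for max-stable random fields on a functional central limit theorem for the extremal integrated periodogram. We give a short, self-contained proof of this theorem. One variance bound, uniform in the lag, allows the lag expansion of the statistic to be estimated term by term in the supremum norm, so no chaining or maximal inequality is needed. The proof also shows that the isotropy and anti-clustering assumptions can be dropped.

**Key words:** Extremogram, Functional central limit theorem, Maximal correlation, Random field, Regular variation

## 1. Introduction

Max-stable random fields are standard models for spatial extremes. The dependence between their large values is summarized by the extremogram, which was introduced for time series by Davis and Mikosch (2009) and for fields by Cho et al. (2016). Mikosch and Zhao (2015) proved a functional central limit theorem for the corresponding integrated periodogram of a time series. Damek et al. (2023) obtained asymptotic normality on $\mathbb Z^2$ for a fixed smooth weight function. Niu et al. (2025, Theorem 2) gave the functional version on $\mathbb Z^2$, which determines the null distribution of their test statistic. That theorem is our subject. We do not consider their bootstrap procedure.

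The only earlier proof known to us is the original one. It splits the lags into dyadic rectangles and subdivides the frequency domain for each rectangle. It then estimates iterated differences of the kernels, bounds fourth moments case by case, and applies a maximal inequality several times. A further lemma passes from integrals to Riemann sums, and the limit theorem at finitely many lags is quoted from earlier work.

We replace the tightness argument by the triangle inequality. Suppose that the field is observed on an $n\times n$ grid, that the threshold is exceeded with probability $1/m$, and that $\alpha$ is the mixing rate. The normalized statistic has the form $\sum_h Z_{n,h}\widetilde\psi_h$, with centered random coefficients $Z_{n,h}$ and bounded deterministic kernels $\widetilde\psi_h$. We show that
$$
\operatorname{var}(Z_{n,h})\le c\big(m^{-1}+\alpha(\|h\|)\big),\qquad \sum_{\|h\|<n}\|\widetilde\psi_h\|_\infty\le c(\log n)^2 .
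$$
The lags beyond $k$ therefore contribute at most $c(\log n)^2/\sqrt m+c\sum_{\|h\|>k}\alpha(\|h\|)^{1/2}$ to the expected supremum, and this is negligible. For the classical periodogram the same estimate would diverge, because the factor $1/\sqrt m$ is absent.

Several ingredients come from earlier work. The variance bound rests on the theorem of Bradley (1993) that strong mixing over index sets of unrestricted size controls correlations; see also Bradley (2005, Section 2.3). We include his short argument. Mikosch and Zhao (2015, Lemma 6) observed, for finitely dependent sequences, that distant lags fluctuate on a smaller scale. Bardet et al. (2008) controlled a lag expansion through the variances of its coefficients, for Sobolev classes of weights that exclude indicator functions. At finitely many lags we use Bernstein's blocks, as do Davis and Mikosch (2009) and Damek et al. (2023).

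Section 2 defines the statistic, and Section 3 states the assumptions and the theorem. Appendix A proves the auxiliary results, and Appendix B proves the theorem.

## 2. Methodology: the extremal integrated periodogram

### 2.1. Regular variation and the empirical extremogram

Let $(X_t)_{t\in\mathbb Z^2}$ be a strictly stationary $\mathbb R^d$-valued field. It is *regularly varying with index* $\xi>0$ if there is a field $(\Xi_t)$ such that, for every finite $A\subset\mathbb Z^2$ and every $y>0$, as $x\to\infty$,
$$
\mathbb P\big((X_t/|X_0|)_{t\in A}\in\cdot\ \big|\ |X_0|>x\big)\xrightarrow{w}\mathbb P\big((\Xi_t)_{t\in A}\in\cdot\big),\qquad 
\frac{\mathbb P(|X_0|>yx)}{\mathbb P(|X_0|>x)}\to y^{-\xi}. \tag{1}
$$
The field is observed on $\Lambda_n^2=\{1,\dots,n\}^2$. Let $m=m_n\to\infty$, and let the threshold $a_m$ satisfy $\mathbb P(|X_0|>a_m)=1/m$. Put $I_t=\mathbf 1(|X_t|>a_m)$ and $\widetilde I_t=I_t-1/m$. The *empirical extremogram* is
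$$
\widetilde\gamma(h)=\frac m{n^2}\sum_{t:\ t,\,t+h\in\Lambda_n^2}\widetilde I_t\widetilde I_{t+h},\qquad h\in\mathbb Z^2 .
$$

### 2.2. The test statistic

Write $\Pi^2=[0,2\pi]^2$ and $\lambda_j=2\pi j/n$ for $j\in\mathbb Z^2$. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the maximum norm on $\mathbb Z^2$, and $\|\cdot\|_\infty$ is the supremum norm on $\Pi^2$. For a weight $g:\Pi^2\to\mathbb R_+$ and $\omega\in\Pi^2$, set
$$
\psi_h(\omega)=\int_{0\le x\le\omega}g(x)\cos(h^\top x)\,dx,\qquad 
\widetilde\psi_h(\omega)=\frac{4\pi^2}{n^2}\sum_{j\in\Lambda_n^2:\ \lambda_j\le\omega}g(\lambda_j)\cos(h^\top\lambda_j).
$$
The *extremal integrated periodogram* is $\widetilde J_n=\sum_{\|h\|<n}\widetilde\gamma(h)\widetilde\psi_h$. After centering and scaling it becomes
$$
G_n=\frac n{\sqrt m}\big(\widetilde J_n-\mathbb E\widetilde J_n\big)=\sum_{\|h\|<n}Z_{n,h}\widetilde\psi_h,\qquad 
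Z_{n,h}=\frac n{\sqrt m}\big(\widetilde\gamma(h)-\mathbb E\widetilde\gamma(h)\big).
$$
The *Grenander–Rosenblatt statistic* is $T_n=\|G_n\|_\infty$.

## 3. Limit distribution of the test statistic

### 3.1. Mixing and smoothness conditions

Let $\|S-T\|$ denote the distance between sets $S,T\subset\mathbb Z^2$.

**Assumption 1.** The field $(X_t)$ is strictly stationary and regularly varying, and the following hold.

(a) There are $K\ge1$, $\tau>0$ and $\rho\in(0,1)$ such that, with $\alpha(r)=K\rho^{r^\tau}$,
$$
|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le\alpha(\|S-T\|)
$$
for all finite $S,T\subset\mathbb Z^2$ and all events $E$ and $E'$ determined by $(X_s)_{s\in S}$ and $(X_t)_{t\in T}$, respectively.

(b) $m/n\to0$ and $(\log n)^4/m\to0$.

This is implied by Assumption 1 of Niu et al. (2025). Their assumption contains (a) and $m/n\to0$. It also requires $nr_n/m^{3/2}\to0$ for some $r_n\to\infty$, so $m\ge n^{2/3}$ for large $n$, and (b) follows. We do not need their other requirements, namely isotropy, anti-clustering and the remaining conditions on $r_n$.

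The condition on the weight is the same as theirs.

**Assumption 2.** The function $g$ is Lipschitz, and there is a constant $c$ such that, for all $x,y\in\Pi^2$,
$$
|g(x_1,x_2)-g(x_1,y_2)-g(y_1,x_2)+g(y_1,y_2)|\le c\,|x_1-y_1|\,|x_2-y_2| .
$$

### 3.2. The functional central limit theorem

Define
$$
\sigma(h,h')=\sum_{s\in\mathbb Z^2}\mathbb E\big[\min(1,|\Xi_h|,|\Xi_s|,|\Xi_{s+h'}|)^\xi\big]. \tag{2}
$$
The proof of Lemma 2 shows that the term with index $s$ equals $\lim_n m\,\mathbb E[I_0I_hI_sI_{s+h'}]$, and that $\sigma$ is a finite covariance function. Let $(Z_h)_{h\in\mathbb Z^2}$ be a centered Gaussian field with this covariance.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then the series $G=\sum_{h\in\mathbb Z^2}Z_h\psi_h$ almost surely converges uniformly on $\Pi^2$, so $G$ is a continuous Gaussian field, and*
$$
\frac n{\sqrt{m_n}}\big(\widetilde J_n-\mathbb E\widetilde J_n\big)\xrightarrow{d}G
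$$
*with respect to the supremum norm. The bilinear interpolation of the left-hand side between the points $\lambda_j$, $j\in\{0,\dots,n\}^2$, converges in distribution to $G$ in the space $\mathbb C(\Pi^2)$ of continuous functions. In particular, $T_n\xrightarrow{d}\|G\|_\infty$.*

**Remark 1.** Theorem 1 contains Theorem 2 of Niu et al. (2025). Three points of formulation need comment.

(i) They state the convergence in $\mathbb C(\Pi^2)$, although $\widetilde J_n$ is a step function. We prove both usual interpretations: convergence in the space of bounded functions, and convergence of the interpolated process in $\mathbb C(\Pi^2)$.

(ii) Their Appendix B.2 arranges the sum (2) by quadrants. That display has to be read with the limit taken term by term, and with each $s$ on a coordinate axis counted once. This reading is forced: their proof takes $(Z_h)$ to be the weak limit of $(Z_{n,h})$, and Proposition 1 below shows that this limit has covariance (2).

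(iii) We use the maximum norm on lags, following Damek et al. (2023). Another norm changes only $\rho$ and the set of distant lags included in $\widetilde J_n$. The proof bounds those lags one at a time, so it is unaffected.

## Appendix A. Preliminaries

Assumptions 1 and 2 are in force from now on. Constants $c$ depend only on $K,\rho,\tau$ and $g$. Both $\alpha(\|h\|)$ and its square root are summable over $h\in\mathbb Z^2$.

### A.1. Correlation bounds for the extremal indicators

**Lemma 1** (Bradley, 1993). *Let $S,T$ be finite. Let $U$ and $V$ be real functions of $(X_s)_{s\in S}$ and $(X_t)_{t\in T}$, respectively, each taking finitely many values. Then*
$$
|\operatorname{cov}(U,V)|\le2\pi\,\alpha(\|S-T\|)\sqrt{\operatorname{var}(U)\operatorname{var}(V)} .
$$

*Proof.* We may assume that $U$ and $V$ have mean $0$ and variance $1$. Put $\theta=\mathbb E[UV]$ and $r=\|S-T\|$. For $j=1,\dots,N$, let $(U_j,V_j)$ be the pair $(U,V)$ computed from the field shifted by $(jL,0)$. For large $L$, the union of the shifts of $S$ is at distance $r$ from the union of the shifts of $T$. Hence
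$$
\Big|\mathbb P\Big(\sum_jU_j>0,\ \sum_jV_j>0\Big)-\mathbb P\Big(\sum_jU_j>0\Big)\mathbb P\Big(\sum_jV_j>0\Big)\Big|\le\alpha(r).
$$
As $L\to\infty$, Assumption 1(a) shows that the joint probability mass function of the $N$ pairs tends to the product of its marginals. So the inequality also holds for $N$ independent copies of $(U,V)$.

Now let $N\to\infty$ and apply the bivariate central limit theorem. Two jointly normal standard variables with correlation $\theta$ are both positive with probability $1/4+\arcsin(\theta)/(2\pi)$. Therefore $|\theta|\le|\arcsin\theta|\le2\pi\alpha(r)$. ∎

Put $W_t(h)=\widetilde I_t\widetilde I_{t+h}-\mathbb E[\widetilde I_0\widetilde I_h]$ and $v_n(h)=m^{-1}+\alpha(\|h\|)$. Then
$$
Z_{n,h}=\frac{\sqrt m}{n}\sum_{t:\ t,\,t+h\in\Lambda_n^2}W_t(h).
$$

**Lemma 2.** (a) *For every $h$ and every finite $D\subset\mathbb Z^2$,*
$$
m\operatorname{var}\Big(\sum_{t\in D}W_t(h)\Big)\le c\,\#D\;v_n(h).
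$$
*In particular, $\operatorname{var}(Z_{n,h})\le c\,v_n(h)$.*

(b) *If $b=b_n\to\infty$, then for fixed $h,h'$,*
$$
\frac m{b^2}\operatorname{cov}\Big(\sum_{t\in\Lambda_b^2}W_t(h),\sum_{t\in\Lambda_b^2}W_t(h')\Big)\to\sigma(h,h')<\infty .
$$
*Consequently $\sigma$ is a covariance function, and $\sigma(h,h)\le c\,\alpha(\|h\|)$ by (a).*

*Proof.* (a) The mean and the variance of $\widetilde I_t^{\,2}$ are both at most $1/m$. Lemma 1, applied to $\widetilde I_0^{\,2}$ and $\widetilde I_h^{\,2}$, gives
$$
m\operatorname{var}(W_0(h))\le m\,\mathbb E\big[\widetilde I_0^{\,2}\widetilde I_h^{\,2}\big]\le m^{-1}+2\pi\alpha(\|h\|)\le2\pi v_n(h).
$$
Let $C_n(s)=m\operatorname{cov}(W_0(h),W_s(h'))$. A second application of Lemma 1, with $S=\{0,h\}$ and $T=\{s,s+h'\}$, gives
$$
|C_n(s)|\le4\pi^2\sqrt{v_n(h)v_n(h')}\sum_{u\in\{0,\,h,\,-h',\,h-h'\}}\alpha(\|s-u\|). \tag{3}
$$
For $h'=h$ it follows that $\sum_s|C_n(s)|\le c\,v_n(h)$. By stationarity, this proves (a).

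(b) The left-hand side equals $\sum_sC_n(s)\,(1-|s_1|/b)_+(1-|s_2|/b)_+$. By (3), dominated convergence applies, so it suffices to find the limit of $C_n(s)$ for fixed $s$.

We have $|\widetilde I_t\widetilde I_{t+h}-I_tI_{t+h}|\le2/m$ and $\mathbb E[I_tI_{t+h}]\le1/m$. The Cauchy–Schwarz inequality then gives
$$
C_n(s)=m\,\mathbb E[I_0I_hI_sI_{s+h'}]+O(m^{-1/2}).
$$
The main term is the probability that $\min(|X_h|,|X_s|,|X_{s+h'}|)>a_m$, given $|X_0|>a_m$.

Apply the first limit in (1) at level $ya_m$, $y\ge1$, and multiply by the second. This shows that, given $|X_0|>a_m$, the pair $\big(|X_0|/a_m,(X_t/|X_0|)_{t\in A}\big)$ converges in law to $(Y,(\Xi_t)_{t\in A})$, where $Y$ is independent of $\Xi$ and $\mathbb P(Y>y)=y^{-\xi}$ (cf. Basrak and Segers, 2009). Put $M=\min(|\Xi_h|,|\Xi_s|,|\Xi_{s+h'}|)$. Since $\mathbb P(YM=1)=0$,
$$
C_n(s)\to\mathbb P(YM>1)=\mathbb E[\min(1,M)^\xi],
$$
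which is the term with index $s$ in (2). ∎

### A.2. Bounds for the kernels

**Lemma 3.** (a) *We have $\|\psi_h\|_\infty\le c$ and $\|\widetilde\psi_h\|_\infty\le c$. For fixed $h$, $\|\widetilde\psi_h-\psi_h\|_\infty\to0$.*

(b) *For $n\ge2$, $\ \sum_{\|h\|<n}\|\widetilde\psi_h\|_\infty\le c(\log n)^2$.*

*Proof.* Part (a) holds because $\widetilde\psi_h$ is a Riemann sum for $\psi_h$, and the integrand is uniformly continuous and bounded by $\|g\|_\infty$.

For (b) we sum by parts. Put $g_j=g(\lambda_j)$ for $j\in\Lambda_n^2$ and $g_j=0$ if $j_1j_2=0$. For $k\in\Lambda_n^2$ let
$$
\Delta_k=g_k-g_{k-(1,0)}-g_{k-(0,1)}+g_{k-(1,1)},\qquad\text{so that}\qquad g_j=\sum_{k\le j}\Delta_k .
$$
By Assumption 2, $|\Delta_k|\le c/n^2$ if $k_1,k_2\ge2$, and $|\Delta_k|\le c/n$ if exactly one coordinate of $k$ equals $1$. Also $|\Delta_{(1,1)}|\le c$. Hence $\sum_k|\Delta_k|\le c$.

With $p_l=\lfloor n\omega_l/(2\pi)\rfloor$ for $l=1,2$, exchanging the order of summation gives
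$$
\widetilde\psi_h(\omega)=\operatorname{Re}\sum_{k\le p}\Delta_k\prod_{l=1}^2\Big(\frac{2\pi}n\sum_{u=k_l}^{p_l}e^{2\pi\mathrm i h_lu/n}\Big).
$$
Each geometric sum has modulus at most $\min\big(n,|\sin(\pi h_l/n)|^{-1}\big)\le n\,w(h_l)$, where $w(x)=1/\max(1,\operatorname{dist}(x,n\mathbb Z))$. Thus $\|\widetilde\psi_h\|_\infty\le c\,w(h_1)w(h_2)$. Since $\sum_{|x|<n}w(x)\le c\log n$, part (b) follows. ∎

### A.3. Central limit theorem at finitely many lags

**Proposition 1.** *For every finite $A\subset\mathbb Z^2$, $\ (Z_{n,h})_{h\in A}\xrightarrow{d}(Z_h)_{h\in A}$.*

*Proof.* Fix real numbers $(u_h)_{h\in A}$, on which the $O$-terms below may depend. Put $R=\max_{h\in A}\|h\|$ and $V=\sum_{h,h'\in A}u_hu_{h'}\sigma(h,h')$. Let
$$
b=\lfloor n^{1/4}\rfloor,\qquad \ell=\lfloor n^{1/8}\rfloor,\qquad q=\lfloor n/(b+\ell)\rfloor-1,
$$
and take $n$ so large that $\ell>2R$. List the $N=q^2$ squares $(b+\ell)k+\Lambda_b^2$, $k\in\Lambda_q^2$, as $B_1,\dots,B_N$. They are at distance more than $\ell$ from each other and from the complement of $\Lambda_n^2$, and $Nb^2/n^2\to1$. The variables
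$$
U_j=\frac{\sqrt m}n\sum_{h\in A}u_h\sum_{t\in B_j}W_t(h)
$$
are centered and identically distributed.

By Lemma 2(a), applied to the sites outside the squares, $\sum_hu_hZ_{n,h}-\sum_jU_j$ has variance $O(1-Nb^2/n^2)\to0$. So it suffices to consider $\sum_jU_j$. Split off one square at a time and apply Lemma 1 to real and imaginary parts. This gives
$$
\Big|\mathbb Ee^{\mathrm i\sum_jU_j}-\big(\mathbb Ee^{\mathrm iU_1}\big)^N\Big|\le cN\alpha(\ell-2R)\to0 .
$$
By Lemma 2(b), $N\,\mathbb EU_1^2\to V$. Moreover, we have the deterministic bound $|U_1|=O(\sqrt m\,b^2/n)=O(\sqrt{m/n})\to0$. Taylor's formula therefore gives $\mathbb Ee^{\mathrm iU_1}=1-(V+o(1))/(2N)$. Hence $\mathbb E\exp\big(\mathrm i\sum_hu_hZ_{n,h}\big)\to e^{-V/2}$, which is the characteristic function of $(Z_h)_{h\in A}$. ∎

## Appendix B. Proof of Theorem 1

For $k<n$ define
$$
G_n^{(k)}=\sum_{\|h\|\le k}Z_{n,h}\psi_h,\qquad G^{(k)}=\sum_{\|h\|\le k}Z_h\psi_h,\qquad \varepsilon_k=\sum_{\|h\|>k}\alpha(\|h\|)^{1/2}.
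$$
Then $\varepsilon_k\to0$ as $k\to\infty$. For each fixed $k$, Proposition 1 and the continuous mapping theorem give $G_n^{(k)}\xrightarrow{d}G^{(k)}$ in $\mathbb C(\Pi^2)$.

By Lemmas 2(b) and 3(a), $\mathbb E\sum_{\|h\|>k}|Z_h|\,\|\psi_h\|_\infty\le c\,\varepsilon_k$. So the series $G$ almost surely converges uniformly, and
$$
\mathbb E\|G-G^{(k)}\|_\infty\le c\,\varepsilon_k. \tag{4}
$$
By Lemma 2(a), $\mathbb E|Z_{n,h}|\le c\big(m^{-1/2}+\alpha(\|h\|)^{1/2}\big)$. The triangle inequality and Lemma 3 then yield
$$
\mathbb E\|G_n-G_n^{(k)}\|_\infty\le c\sum_{\|h\|\le k}\|\widetilde\psi_h-\psi_h\|_\infty+\frac{c(\log n)^2}{\sqrt m}+c\,\varepsilon_k. \tag{5}
$$
As $n\to\infty$, the first term vanishes by Lemma 3(a) and the second by Assumption 1(b).

Let $F$ be a bounded functional that is 1-Lipschitz for $\|\cdot\|_\infty$. There is no measurability issue, because $G_n$ takes finitely many values. Since $\mathbb EF(G_n^{(k)})\to\mathbb EF(G^{(k)})$, inequalities (4) and (5) give
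$$
\limsup_{n\to\infty}|\mathbb EF(G_n)-\mathbb EF(G)|\le c\,\varepsilon_k\qquad\text{for every }k.
$$
Letting $k\to\infty$ proves $G_n\xrightarrow{d}G$, and hence $T_n\xrightarrow{d}\|G\|_\infty$.

Finally, let $L_n$ denote bilinear interpolation on the grid $(\lambda_j)$. It is a linear contraction for $\|\cdot\|_\infty$, and $L_n\psi_h\to\psi_h$ uniformly because $\psi_h$ is continuous. Thus Lemma 3 also holds for the kernels $L_n\widetilde\psi_h$, and the same argument gives $L_nG_n\xrightarrow{d}G$ in $\mathbb C(\Pi^2)$. ∎
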